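# Algorithmic Networks: how much complexity a mortal population can create

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies optimal play in the network Busy Beaver game of Abrahão, Wehmuth and Ziviani, where $N$ programs communicate for $c$ synchronous rounds and a program that fails to halt is killed. We ask how much algorithmic information a node can output that is contained neither in the programs nor in the graph. Imitation of the fittest creates at most $\lg N+O(1)$ such bits. We allow arbitrary programs, chosen with knowledge of the graph, and messages of any length. On every time-varying graph, the optimum is the logarithm of the number of journeys to the node, up to $O(c\lg(c+1))$ bits. On every static undirected graph, we determine the optimum of the best node up to constants: it is $\lg\binom{b+c}{c}$, where $b+1$ is the largest number of nodes on or adjacent to a walk of $c$ steps. For connected static undirected graphs, we also determine the optimal population average up to constants when the graph is regular or its diameter is at most $c/20$. When $c\ge N$, that average is $\frac{\lfloor N^2/4\rfloor}{N}\lg\frac cN\pm O(N)$ on every such connected graph, and it is attained by putting half of the population at risk.

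## 1. Introduction

The setting of this work is the emergence of information in networks of computable systems. Abrahão, Wehmuth and Ziviani [1] model such a system as an *algorithmic network*: a population of programs placed on a time-varying graph. In their network Busy Beaver game, each node tries to name a large integer with the help of its neighbors. They analyze one strategy, imitation of the fittest in a random population, and give a lower bound of order $\lg N$ for its expected emergent complexity on networks of small diameter. A later paper [2] shows that such networks can decide the halting problem for programs of length logarithmic in $N$.

Two conventions of this model deserve attention in their own right. A node that does not halt is killed, and each cycle ends for all nodes together. Hence the neighbors of a dead node learn that its computation diverges. Every node is a halting oracle that can answer "no" only once, and only to those who can hear it.

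How much new information can a population extract from the deaths of its own members, and which feature of the graph sets the limit? We call this limit the *capacity*. Our upper bounds hold for every population, random or not. Our lower bounds use populations designed for the given graph.

Sections 2 and 3 define the game and the capacity. Section 4 introduces a finite search problem, a distributed form of the egg-dropping puzzle, which determines the capacity up to an additive constant.

In Section 5 we treat arbitrary time-varying graphs. Theorem 5.1 estimates the capacity by counting journeys, with error $O(c\lg(c+1))$. The error falls to $O(1)$ for complete graphs, and for all graphs if nodes are immortal, with a different count in each case. The main tool is Lemma 5.3, which limits the information due to any set of mortal nodes, however the rest of the network interferes with them.

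In Section 6 we turn to static undirected graphs. Theorem 6.1 shows that, up to constants, the best node has the capacity it would have in a complete graph on the largest neighborhood of a walk. Theorem 6.2 gives the optimal population average in three regimes. For example, on connected graphs with $c=\Theta(\lg N)$ rounds and diameter at most $c/20$, the optimal average is $\Theta(\lg N)$ if degrees are bounded, and $\Theta(\lg^2N)$ if one node has degree $N^{\Omega(1)}$. A ring, despite its diameter, does as well as a cubic expander up to constants.

Section 7 discusses related work and open questions, and Section 8 concludes. The appendix proves two elementary estimates.

## 2. The Network Busy Beaver Game

### 2.1. Discussion on mortality and synchronicity

We retain the synchronous, oracle-sensitive populations of [1] and drop the requirement that nodes imitate. We let each living node forward everything it has received. This loses no generality, since a program may ignore any part of its input. A common network input can be written into the programs. To measure what death costs, we also define a variant with immortal nodes.

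### 2.2. Definitions on networks and populations

**Definition 2.1.** A *time-varying graph* with $c\ge1$ rounds is a tuple $G=(V,E_1,\dots,E_c)$, where $|V|=N$ and each $E_t\subseteq V\times V$ contains all loops. An *event* is a pair $(v,t)$ with $v\in V$ and $1\le t\le c+1$, and $t$ is its *cycle*.

We say that $G$ is *static undirected* if all the $E_t$ equal one symmetric relation. In that case, adjacency, degree and diameter refer to the underlying graph without loops.

**Definition 2.2.** A *population* is a family $\mathfrak P=(p_v)_{v\in V}$ of programs, which runs as follows.

1. The *input* of $(v,1)$ is empty. The input of $(v,t+1)$ lists, with the senders' names, the messages of all events $(u,t)$ with $(u,v)\in E_t$.
2. In cycle $t$, a living node $v$ runs $p_v$ on $t$ and its input. If this halts with value $y\in\mathbb N$, its *message* is (input, $y$).
3. If the computation does not halt, $v$ *dies*. It computes nothing more, and its message in this and all later cycles is $\bot$.

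The *final output* $y_v$ is the value computed in cycle $c+1$, or $0$ if there is none.

In the *immortal* variant, a non-halting computation produces the message (input, $\bot$), and the node lives on. Nodes are mortal unless we say otherwise.

*Note 2.2.1.* In the imitation protocol of [1], a killed node still relays messages. Our results and proofs also hold if a dead node sends (input, $\bot$) in place of $\bot$. The upper bounds use only that it computes nothing more, and our protocols ignore what it relays.

## 3. Created Complexity

### 3.1. Discussion on inherited and created information

The emergent algorithmic complexity of [1] is the complexity of a node's networked output minus that of its isolated output. It has no maximum over populations, because a node can copy a long random string stored in a neighbor's program. Such information is inherited. To discount it, we condition on the programs and the graph.

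An isolated node outputs either $0$ or the result of finitely many halting computations, so its output has conditional complexity $O(1)$. Only the networked term remains.

### 3.2. Definitions on capacity

**Notation 3.1.** We write $\lg$ for $\log_2$, and $C(x\mid y)$ for plain conditional Kolmogorov complexity [12]. We write $A\asymp B$ if $B/K-K\le A\le KB+K$ for a constant $K$. Except in Corollary 6.2.1, constants depend only on the reference machine.

**Definition 3.1.** The *created complexity* of a node $v$ is $C(y_v\mid G,\mathfrak P,v)$. The *capacity* of a node $r$ and the *average capacity* of $G$ are
$$\operatorname{Cap}(G,r)=\max_{\mathfrak P}C(y_r\mid G,\mathfrak P,r),\qquad \operatorname{Avg}(G)=\max_{\mathfrak P}\frac1N\sum_{v\in V}C(y_v\mid G,\mathfrak P,v).$$
We write $\operatorname{Cap}_\infty$ for the capacity with immortal nodes. These maxima exist by Lemmas 5.1 and 5.2.

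*Note 3.1.1.* Under imitation of the fittest, every final output is $0$ or the first output of one of the $N$ nodes. So imitation creates at most $\lg N+O(1)$ bits per node, whatever the graph and the number of rounds.

## 4. Threshold Search

### 4.1. Discussion on fatal tests

Suppose that we declare a computation divergent once it exceeds some time limit. Each computation then compares that limit with its own running time. This suggests replacing the programs by comparisons with one hidden integer, where a guess that is too high kills the node that makes it.

### 4.2. Definitions on search schemes, journeys and chains

**Definition 4.1.** A *scheme of size $n$* assigns a threshold $\theta\in\{0,\dots,n\}$ to each event of cycles $1,\dots,c$ and each possible input of that event. For $0\le z<n$, *run $z$* follows Definition 2.2 with each computation replaced by a *test*. The test passes (halts with value $0$) if $z\ge\theta$, and fails (does not halt) otherwise.

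The scheme *informs* $r$ if $r$ survives the first $c$ cycles in every run, and the input of $(r,c+1)$ determines $z$. Let $Z(G,r)$ be the largest size of a scheme that informs $r$. Let $Z_\infty(G,r)$ be the same quantity for immortal nodes.

**Definition 4.2.** A *journey to $r$* is a sequence $(x_1,\dots,x_{c+1})$ with $(x_t,x_{t+1})\in E_t$ for all $t\le c$, and $x_{c+1}=r$. Let $W(G,r)$ be the number of these journeys.

Write $(u,s)\prec(v,t)$ if $s<t$ and there are nodes $u=x_s,\dots,x_t=v$ with $(x_i,x_{i+1})\in E_i$ for $s\le i<t$. Let $\operatorname{Past}(r)$ be the set of events $e\prec(r,c+1)$. Let $H(G,r)$ be the number of chains of $(\operatorname{Past}(r),\prec)$, including the empty chain.

*Note 4.2.1.* Every such chain is a subset of the first $c$ events of a journey to $r$. Hence $H\le2^cW$.

## 5. The Capacity of a Time-Varying Network

The proof of Theorem 5.1 rests on four lemmas. Lemma 5.1 reduces capacity to search. Lemmas 5.2 and 5.3 bound the size of a scheme by tracing how the run changes as $z$ increases. Lemma 5.4 builds schemes by alternating imitation with a risky attempt at improvement.

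### 5.1. Lemmas

**Lemma 5.1.** *The following hold for mortal nodes, and for immortal nodes with $Z_\infty$ in place of $Z$.*

*(a) Every population satisfies $C(y_r\mid G,\mathfrak P,r)\le\lg Z(G,r)+O(1)$.*

*(b) Suppose that a scheme of size $n$ informs every node of a nonempty set $R$. Then some population has created complexity at least $\lg n-O(1)$ on average over $R$. In another population, every node of $R$ outputs the list of all halting programs of length less than $\lfloor\lg n\rfloor$.*

*Proof.* (a) Let $\rho_s$ be the run of the first $c$ cycles in which every computation longer than $s$ steps is treated as non-halting. It is computable from $G,\mathfrak P,s$, and it is the true run for all large $s$. Consider the runs $\rho_s$ in which $r$ survives. Let $I_0,I_1,\dots$ be the distinct inputs they give to $(r,c+1)$, first appearing at $s_0<s_1<\cdots$.

Suppose that this list has at least $n$ entries. Replacing all the values inside an input by $0$ loses no information, since they can be recomputed from the innermost message outward. Define a scheme of size $n$ as follows. Given an input of $(v,t)$, restore its values, and let $\theta$ be the least $z<n$ such that $p_v$ halts on $t$ and the restored input within $s_z$ steps. If restoration is impossible or there is no such $z$, let $\theta=n$.

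By induction on the cycle, run $z$ is $\rho_{s_z}$ with its values replaced by $0$. So the scheme informs $r$, and the list has at most $Z(G,r)$ entries. The list can be enumerated from $G,\mathfrak P,r$. The output $y_r$ is either $0$ or is computed from some $I_j$, and it suffices to specify $j$.

(b) Let $\sigma$ be a finite description of $G$, $R$ and the scheme. Suppose that $\zeta=\zeta(\sigma)$ lies in $\{0,\dots,n-1\}$, and that the relation $\zeta(\sigma)\ge\theta$ is computably enumerable. A program can then carry out a test by waiting for $\zeta\ge\theta$ to be confirmed. This gives a population $\mathfrak P$, computable from $\sigma$, that performs run $\zeta$. In the last cycle, the nodes of $R$ know $\zeta$.

Put $k=\lfloor\lg n\rfloor$. For each $v$ and $j\ge1$, at most a fraction $2^{1-j}$ of the integers $0\le z<2^k$ satisfy $C(z\mid\sigma,v)\le k-j$. So the mean of $C(z\mid\sigma,v)$ over these $z$ is at least $k-2$. Let $\zeta<2^k$ be the least $z$ with
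$$\frac1{|R|}\sum_{v\in R}C(z\mid\sigma,v)\ge k-2 .$$
The relation $\zeta\ge\theta$ says that this inequality fails for all $z<\theta$, so it is computably enumerable. Let the nodes of $R$ output $\zeta$. The first claim follows because $C(\zeta\mid\sigma,v)\le C(\zeta\mid G,\mathfrak P,v)+O(1)$.

For the second claim, let $\zeta<2^k$ be the number of halting programs of length less than $k$. In the last cycle, each node of $R$ runs all programs of length less than $k$ until $\zeta$ of them have halted. ∎

For the next two lemmas, fix a scheme of size $n$ that informs $r$. For $1\le z<n$, say that an event *changes at $z$* if its inputs in runs $z-1$ and $z$ differ. A *flip* is a pair $(e,z)$ such that $e\in\operatorname{Past}(r)$ does not change at $z$, but its test fails in run $z-1$ and passes in run $z$. The threshold of that test is exactly $z$.

Suppose that $e\preceq(r,c+1)$ changes at $z$. Among the events $e'\prec e$ whose messages in the two runs differ, take one with the earliest cycle. Its inputs in the two runs agree. An input determines whether the node is alive and which threshold it uses, so only the outcome of the test can differ. Hence $(e',z)$ is a flip. Fix one such flip and call it the *cause* of this change.

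The *last cause of $e$ at $z$* is the cause of the change of $e$ at the greatest $z'\le z$ at which $e$ changes. It is undefined if there is no such $z'$. The *parent* of a flip $(e,z)$ is the last cause of $e$ at $z$. The events of a flip, its parent, its parent's parent, and so on form a chain, which we call the *ancestry* of the flip.

**Lemma 5.2.** *For mortal or immortal nodes, there is a flip at every $z\in\{1,\dots,n-1\}$, and $n\le H(G,r)$.*

*Proof.* The event $(r,c+1)$ changes at every such $z$, which proves the first claim.

For the second, we show by induction on its length that the ancestry determines the flip. Let $e$ be its last event. The rest of the chain determines the parent $(e',z')$. If there is no parent, put $z'=0$. The input of $e$ stays the same from run $z'$ until the flip. So the flip is $(e,z)$, where $z$ is the threshold of $e$ in run $z'$. There are $H-1$ nonempty chains, hence $n-1\le H-1$. ∎

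For $S\subseteq V$, an *$S$-flip* is a flip whose ancestry involves only nodes of $S$. The next lemma is where mortality enters. As $z$ increases, nodes outside $S$ can kill and revive the nodes of $S$ many times, so a plain count of the deaths in $S$ need not be monotone. We count only those deaths whose whole history lies in $S$.

**Lemma 5.3.** *For mortal nodes and any $S\subseteq V$, fewer than $\binom{|S|+c}{c}$ values of $z$ carry an $S$-flip. Consequently, if $\mathcal S$ is a family of sets such that the nodes other than $r$ of each journey to $r$ lie in some member of $\mathcal S$, then*
$$Z(G,r)\le\sum_{S\in\mathcal S}\binom{|S|+c}{c}.\tag{1}$$

*Proof.* Call $e\in\operatorname{Past}(r)$ *pending at $z$* if

- its node lies in $S$,
- it makes a test that fails in run $z$, and
- its last cause at $z$ is undefined or is an $S$-flip.

Let $k_t(z)$ be the number of events of cycle $t$ that are pending at $z$, and put $k(z)=(k_1(z),\dots,k_c(z))$. A node fails at most one test in a run, so $\sum_tk_t(z)\le|S|$. Thus $k(z)$ takes at most $\binom{|S|+c}{c}$ values.

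Suppose that $e$ is pending at $z$ but not at $z-1$. If $e$ did not change at $z$, it would have the same threshold and the same last cause in both runs. Its test would then fail in run $z-1$ as well, so it would be pending at $z-1$. Therefore $e$ changes at $z$. Since $e$ is pending at $z$, the cause of this change is an $S$-flip at $z$, and it lies in a strictly earlier cycle than $e$.

If there is no $S$-flip at $z$, it follows that $k(z)\le k(z-1)$ in every coordinate.

Otherwise, let $(e,z)$ be an $S$-flip at $z$ whose cycle $t$ is as early as possible. No event of a cycle $s\le t$ becomes pending at $z$. The event $e$ is pending at $z-1$, because its test fails there and its last cause, if defined, is the parent of $(e,z)$. It is not pending at $z$, because its test passes. Hence $k_s(z)\le k_s(z-1)$ for $s<t$, and $k_t(z)<k_t(z-1)$.

So $k(z)$ never increases lexicographically, and it strictly decreases at each $z$ that carries an $S$-flip. This proves the first claim.

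Every ancestry lies on a journey to $r$. It does not involve $r$, which never fails a test. So every flip is an $S$-flip for some $S\in\mathcal S$. There is a flip at each of $n-1$ values of $z$, and (1) follows. ∎

We now construct schemes. A *ranking* assigns a linear order $<_P$ on $V$ to each sequence $P$ of fewer than $c$ nodes. A journey $(x_1,\dots,x_{c+1})$ is *safe* for the ranking if, for every $t\le c$, the node $x_t$ is the greatest element of $\{x_t,\dots,x_{c+1}\}$ in the order $<_{x_1\cdots x_{t-1}}$.

**Lemma 5.4.** *Let $F$ be a nonempty set of journeys to $r$, all safe for one ranking. Then some scheme of size $|F|$ informs $r$. In this scheme, a node $v$ can die only if two members of $F$ have prefixes $Pu$ and $Pv$ with $u<_Pv$.*

*Proof.* List $F$ as $J^0,\dots,J^{n-1}$ in the increasing lexicographic order given by the ranking. For a prefix $P$ of a member of $F$, the indices of the members that begin with $P$ form an interval. Let $a(P)$ be its least element, which we regard as the fitness of $P$.

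After cycle $t$, a living node may *hold* a prefix of length $t$. In cycle $t$, a living node $v$ acts as follows.

1. *Imitate.* Among the prefixes held after cycle $t-1$ by the nodes $u$ with $(u,v)\in E_{t-1}$, take the prefix $P$ with the largest $a(P)$. If $t=1$, take the empty prefix.
2. *Try to improve.* If $P$ exists and $Pv$ is a prefix of a member of $F$, test the threshold $a(Pv)$, and hold $Pv$ if the test passes. Otherwise use threshold $0$ and hold nothing.

What a node holds is determined by its message, so this defines a scheme.

Fix a run $z$, and write $J^z=(x_1,\dots,x_{c+1})$. Every prefix $P$ that is held satisfies $a(P)\le z$. Suppose that $v$ dies in cycle $t$ after taking $P$. Then $a(P)\le z<a(Pv)$. Both $a(P)$ and $a(Pv)$ lie in the interval of $P$, so $z$ does too. Hence $P=x_1\cdots x_{t-1}$, and $z<a(Pv)$ gives $x_t<_Pv$. This proves the claim about deaths. By safety, it also shows that $v\notin\{x_t,\dots,x_{c+1}\}$.

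Therefore $x_t$ is alive after cycle $t$ for every $t\le c$, and $r$ survives. Among the prefixes $P$ of a given length with $a(P)\le z$, the prefix of $J^z$ has the largest $a(P)$. By induction on $t$, the node $x_t$ receives and takes $x_1\cdots x_{t-1}$, and then holds $x_1\cdots x_t$. Finally, the fittest prefix received by $(r,c+1)$ is $x_1\cdots x_c$, which determines $z$. ∎

### 5.2. Theorem

**Theorem 5.1** (Capacity from journeys and chains). *Let $G$ be any time-varying graph with $c$ rounds, and let $r\in V$.*

*(a) $\operatorname{Cap}(G,r)=\lg Z(G,r)\pm O(1)$, and*
$$\frac{W(G,r)}{(c+1)!}\le Z(G,r)\le H(G,r)\le2^c\,W(G,r).$$

*(b) If every $E_t$ equals $V\times V$, then $Z(G,r)=\binom{N-1+c}{c}$.*

*(c) For immortal nodes, $Z_\infty(G,r)=H(G,r)$ and $\operatorname{Cap}_\infty(G,r)=\lg H(G,r)\pm O(1)$.*

*Proof.* (a) The first claim is Lemma 5.1 with $R=\{r\}$. The upper bounds are Lemma 5.2 and Note 4.2.1. For the lower bound, choose the orders $<_P$ independently and uniformly at random. A given journey is safe with probability at least $\prod_{t=1}^c(c+2-t)^{-1}=1/(c+1)!$. So some ranking has at least $W/(c+1)!$ safe journeys, and Lemma 5.4 applies.

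(b) For the upper bound, apply (1) with $\mathcal S=\{V\setminus\{r\}\}$. For the lower bound, use the same order for all prefixes, with $r$ least. The safe journeys are then the sequences $x_1\ge\dots\ge x_c\ge x_{c+1}=r$, and there are $\binom{N-1+c}{c}$ of them.

(c) By Lemmas 5.1 and 5.2, it remains to build a scheme of size $H$. Going through $\operatorname{Past}(r)$ in order of cycles, choose pairwise disjoint finite sets $T_e\subset\mathbb R$ such that $T_e$ consists of one point from each component of $\mathbb R\setminus\bigcup_{e'\prec e}T_{e'}$. Then
$$|T_e|=1+\sum_{e'\prec e}|T_{e'}|,$$
so $|T_e|$ is the number of chains whose last event is $e$. There are $H-1$ points in all. Identify them, in increasing order, with the thresholds $1,\dots,H-1$.

Inductively, the input of $e$ determines how $z$ compares with every threshold in $\bigcup_{e'\prec e}T_{e'}$. This leaves just one threshold of $T_e$ undecided, and $e$ tests it. Events outside $\operatorname{Past}(r)$ use threshold $0$. The input of $(r,c+1)$ decides all $H-1$ comparisons, so it determines $z$. ∎

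*Note.* On complete graphs with $c$ fixed and $N\to\infty$, part (b) gives $Z\sim W/c!$. So the factorial in (a) is optimal up to a factor $c+1$.

#### 5.2.1. Corollary

**Corollary 5.1.1** (A spectral law). *Let $G$ be static undirected and connected, with $N\ge2$ and diameter $D$. Let $\lambda$ be the largest eigenvalue of its adjacency matrix $M$, with loops included. Then every node $r$ satisfies*
$$|\operatorname{Cap}(G,r)-c\lg\lambda|\le D\lg\lambda+O(c\lg(c+1)).$$
*In particular, $\operatorname{Cap}(G,r)\sim c\lg\lambda$ whenever $D=o(c)$ and $\lg c=o(\lg\lambda)$.*

*Proof.* We have $W(G,r)=(M^c\mathbf 1)_r$. Let $\Delta$ be the maximum degree. The graph contains a star with $\Delta$ leaves, so $\lambda\ge1+\sqrt\Delta$ and $N\le(\Delta+1)^D\le\lambda^{2D}$. Hence $W\le\lambda^c\sqrt N\le\lambda^{c+D}$.

Scale a positive eigenvector for $\lambda$ so that its largest coordinate, at the node $u$, equals $1$. Then $(M^j\mathbf 1)_u\ge\lambda^j$ for all $j$. If $c\ge D$, continuing from $u$ to $r$ in $D$ steps gives $W\ge\lambda^{c-D}$. If $c<D$, this bound is trivial. Now apply Theorem 5.1(a). ∎

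## 6. Capacity from the Neighborhood of a Walk

The error in Theorem 5.1(a) can exceed the main term when degrees are small or rounds are many. For static undirected graphs we replace it by a constant factor. The underlying strategy is to follow a walk and make short detours to nearby nodes, which carry out the risky tests. Throughout this section, $G$ is static undirected.

### 6.1. Definitions

**Definition 6.1.** A *walk of $k$ steps* is a sequence $w_0,\dots,w_k$ in which consecutive nodes are equal or adjacent. The *neighborhood* of a walk, or of a set of nodes, consists of its nodes and all nodes adjacent to them.

Let $b(r,k)+1$ be the largest size of the neighborhood of a walk of $k$ steps that ends at $r$. Put
$$b^*(k)=\max_rb(r,k),\qquad b_*(k)=\min_rb(r,k),\qquad\Phi(b,k)=\lg\binom{b+k}{k}.$$

*Note 6.1.1.* By Lemma 9.1, for positive integers $\alpha$ and $\beta$,
$$b\le\alpha b',\ k\le\beta k'\ \Longrightarrow\ \Phi(b,k)\le\alpha\beta\,\Phi(b',k')\ \text{ and }\ b^*(k)\le\beta\,b^*(k').\tag{2}$$

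### 6.2. Lemmas

**Lemma 6.1.** *Let $w_0,\dots,w_k=r$ be a walk, and let $X$ be a set of $m$ nodes other than $r$ in its neighborhood. If $h\ge0$ and $c\ge k+2h$, then some scheme of size $\binom{m+h}{h}$ informs $r$, and only nodes of $X$ can die in it.*

*Proof.* Put $w_i=r$ for $i>k$. Assign each $u\in X$ to a position $i\le k$ such that $u$ is adjacent to $w_i$ and does not occur among $w_i,w_{i+1},\dots$. If $u$ is off the walk, any adjacent position will do. If $u$ is on the walk, take the position just after its last occurrence. Number $X$ as $u_1,\dots,u_m$ in nondecreasing order of position.

Each multiset of at most $h$ elements of $X$ defines a journey, as follows. Follow $w_0,w_1,\dots$. At position $i$, before moving on, make a detour $w_i\to u\to w_i$ for each copy of each node $u$ assigned to $i$, in nondecreasing order of index. Stop after $c$ steps. Since $c\ge k+2h$, all detours are completed and the journey ends at $r$.

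The nodes assigned to $i$ differ from $w_{i+1}$. So a prefix of such a journey determines the current position and whether a detour is in progress. In particular, distinct multisets give distinct journeys, and there are $\binom{m+h}{h}$ of them.

Define a ranking as follows. After the empty prefix, or in the middle of a detour, the next node is forced, and we rank it greatest. Otherwise, at position $i$, rank the nodes from greatest to least in this order: those assigned to $i$, by increasing index; then $w_{i+1}$; then all others.

If the journey moves on to $w_{i+1}$, no node assigned to $i$ occurs again. If it makes a detour to $u_j$, no node assigned to $i$ with index less than $j$ occurs again. So all these journeys are safe. Wherever two of them diverge, the greater of the two next nodes lies in $X$. Lemma 5.4 completes the proof. ∎

To obtain a large average, many nodes must be informed in the same run, although deaths may disconnect the graph.

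**Lemma 6.2.** *Let $G$ be connected, with $N\ge2$, $k\ge1$ and $c\ge7k+5$. Then some scheme of size $n$, with $\lg n\ge\frac12\Phi(b_*(k),k)$, informs at least $N/4$ nodes.*

*Proof.* Choose a maximal set of *centers* at pairwise distance greater than $2k+2$. Take a forest of shortest paths from all nodes to the set of centers, and call its trees *cells*. Each cell has depth at most $2k+2$, and contains every node within distance $k+1$ of its center.

Fix a cell with center $x$, and put $b=b(x,k)\ge1$. Take a walk of $k$ steps ending at $x$ whose neighborhood $B$ has $b+1$ nodes. Then $B$ lies in the cell. The *anchor* of a node of the cell is the first node of $B$ on its forest path to $x$.

Take a spanning tree of the nodes of the walk, and attach the other nodes of $B$ as leaves. The resulting tree $T$ has diameter at most $k+2$. A tour around $T$ lists all of $B$ in a sequence of $2b$ entries, with consecutive entries adjacent in $T$. Cut this sequence into at most four blocks of at most $\lceil b/2\rceil$ consecutive entries.

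The node set $Q$ of some block contains the anchors of at least a quarter of the cell. This set is connected in $T$, and $|B\setminus Q|\ge\lceil b/2\rceil$. Choose $r\in Q$, and choose $X\subseteq B\setminus Q$ of size $m=\lceil b_*(k)/2\rceil$.

By retracing part of the walk and taking one more step, extend it to a walk of $2k+1$ steps inside $B$ that ends at $r$. Apply Lemma 6.1 with $h=k$ to the subgraph induced by $B$. This informs $r$ in $4k+1$ rounds, with size $n=\binom{m+k}{k}$ and with deaths only in $X$.

Every node with its anchor in $Q$ is joined to $r$ by a path that avoids $X$ and has at most $(k+2)+(2k+2)$ edges. With all further thresholds equal to $0$, these nodes are informed within $7k+5$ rounds.

Run this scheme in all cells at once, each cell ignoring the others. By (2), $\lg n=\Phi(m,k)\ge\frac12\Phi(b_*(k),k)$. ∎

### 6.3. Theorem

**Theorem 6.1** (Capacity of a static undirected network). *Let $G$ be static undirected, with $c\ge3$ and $k=\lfloor c/3\rfloor$. Every node $r$ satisfies*
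$$\binom{b(r,k)+k}{k}\le Z(G,r)\le\binom{b(r,c)+2c}{2c}.$$
*Consequently,*
$$\max_r\operatorname{Cap}(G,r)\asymp\lg\binom{b^*(c)+c}{c}.$$

*Proof.* The lower bound is Lemma 6.1 with $h=k$.

For the upper bound, let $\mathcal S$ consist of the node sets of the journeys to $r$, each with $r$ removed. The right side of (1) counts the pairs $(S,f)$ with $S\in\mathcal S$, $f:S\to\{1,2,\dots\}$ and $\sum_{u\in S}(f(u)-1)\le c$. Since $|S|\le c$, the values of $f$ sum to at most $2c$. Put $f=0$ outside $S$.

We encode such a pair by exploring the graph from $Y=\{r\}$. As long as some unexamined node other than $r$ is adjacent to $Y$, examine the first such node $u$ in a fixed order. Write down $f(u)$, and add $u$ to $Y$ if $f(u)>0$.

The set $S\cup\{r\}$ is connected, so the exploration finds all of $S$. It examines only nodes in the neighborhood of a journey to $r$, so it writes at most $b(r,c)$ numbers. Pad them with zeros to this length. Replaying the exploration recovers $(S,f)$ from the resulting vector. The number of nonnegative integer vectors of length $b(r,c)$ with sum at most $2c$ is $\binom{b(r,c)+2c}{2c}$.

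The last claim follows from Theorem 5.1(a) and (2), since $c\le5k$. ∎

*Note.* The last claim also holds for $c\le2$. In that case $\Delta+1\le\max_rW\le(\Delta+1)^2$ and $\Delta\le b^*(c)\le3\Delta$, where $\Delta$ is the maximum degree, and Theorem 5.1(a) applies.

### 6.4. Theorem

**Theorem 6.2** (Optimal average created complexity). *Let $G$ be static undirected and connected, with $N\ge2$ and diameter $D$.*

*(a) If $c\ge20D$, then $\operatorname{Avg}(G)\asymp\Phi(b^*(c),c)$.*

*(b) If $G$ is $d$-regular and $c\ge12$, then $\operatorname{Avg}(G)\asymp\Phi(\min\{N,cd\},c)$, whatever the diameter.*

*(c) If $c\ge N$, then*
$$\operatorname{Avg}(G)=\frac{\lfloor N^2/4\rfloor}{N}\lg\frac cN\pm O(N).$$

*Proof.* For (a) and (b), put $k=\lfloor(c-5)/7\rfloor\ge1$, so that $c\le18k$. Lemmas 6.2 and 5.1(b), Theorem 6.1 and (2) give
$$\tfrac18\Phi(b_*(k),k)-O(1)\le\operatorname{Avg}(G)\le2\,\Phi(b^*(c),c)+O(1).\tag{3}$$

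(a) Here $k\ge2D$, so $c\le36(k-D)$. Any walk can be extended by $D$ steps to end at any chosen node. Hence $b_*(k)\ge b^*(k-D)\ge b^*(c)/36$. Now apply (2) to (3).

(b) Each step of a walk adds at most $d$ nodes to its neighborhood, so $b^*(c)\le\min\{N,(c+1)d\}\le2\min\{N,cd\}$. Lemma 9.2 gives $b_*(k)\ge\min\{N,kd\}/12\ge\min\{N,cd\}/216$. Again apply (2) to (3).

(c) For the upper bound, fix a population. Let $q_t$ nodes die in cycle $t$, and put $q=q_1+\dots+q_c$. The vector $(q_1,\dots,q_c)$ suffices to compute the first $c$ cycles of the true run: in cycle $t$, simulate the living nodes until all but $q_t$ of them have halted. If $\mathbb N^c$ is listed by increasing sum, this vector is among the first $\binom{q+c}{c}$ entries.

So every node has created complexity at most $\Phi(q,c)+O(1)$, and the $q$ dead nodes have $O(1)$. For $1\le q\le N\le c$,
$$\Phi(q,c)\le q\lg\frac{3(c+q)}q\le q\lg\frac cN+q\lg\frac{6N}q=q\lg\frac cN+O(N),$$
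and $\Phi(0,c)=0$. The average is therefore at most $\frac{q(N-q)}N\lg\frac cN+O(N)$, and $q(N-q)\le\lfloor N^2/4\rfloor$.

The lower bound is trivial if $c<12N$, so assume $c\ge12N$. Choose a connected set $Q$ of $\lceil N/2\rceil$ nodes and a node $r\in Q$. Some walk of $2N$ steps visits every node and ends at $r$. Apply Lemma 6.1 to this walk, with
$$X=V\setminus Q,\qquad m=\lfloor N/2\rfloor,\qquad h=\lfloor(c-3N)/2\rfloor\ge c/4 .$$
This informs $r$ within $c-N$ rounds. No node of $Q$ dies, so the remaining $N$ rounds inform all of $Q$. The logarithm of the size of the scheme is $\Phi(m,h)\ge m\lg\frac hm\ge m\lg\frac cN-m$. Lemma 5.1(b) with $R=Q$ finishes the proof. ∎

#### 6.4.1. Corollary

**Corollary 6.2.1** (Networks of small diameter). *Consider a family of connected static undirected graphs with $N\to\infty$, $c=\Theta(\lg N)$ and $c\ge20D$. Let $\Delta$ be the maximum degree. With constants depending on the family:*

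*(a) If $\Delta$ is bounded, then $\operatorname{Avg}(G)=\Theta(\lg N)$.*

*(b) For hypercubes, $\operatorname{Avg}(G)=\Theta(\lg N\lg\lg N)$.*

*(c) If $\Delta\ge N^\varepsilon$ for a fixed $\varepsilon>0$, then $\operatorname{Avg}(G)=\Theta(\lg^2N)$. Moreover, in some population at least a quarter of the nodes decide the halting problem for all programs up to a length $\Omega(\lg^2N)$.*

*Proof.* For $b\ge1$ we have $c\lg\frac{b+c}c\le\Phi(b,c)\le c\lg\frac{3(b+c)}c$. A tour of a subtree gives $b^*(c)\ge\min\{\lfloor c/2\rfloor,N-1\}$. Also $\Delta\le b^*(c)\le\min\{N,(c+1)\Delta\}$. So (a) and the first claim of (c) follow from Theorem 6.2(a), and (b) follows from Theorem 6.2(b).

For the last claim, take the scheme of Lemma 6.2 used in the proof of Theorem 6.2(a). It has $\lg n=\Omega(\lg^2N)$, and the second part of Lemma 5.1(b) applies. ∎

## 7. Related Work and Future Research

The closest works are [1], its variation with contagion [3], and [2]. They give lower bounds for particular imitation protocols in random populations. Our proofs do not use their results. Corollary 6.2.1(c) passes from the logarithmic program length of [2] to order $\lg^2N$, still in $O(\lg N)$ rounds. The assumptions differ, however: we need a node of large degree, and programs that know the graph and their own place in it. It would be useful to know how much capacity remains available to anonymous nodes with short messages.

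Lemma 5.1 adapts two standard ideas from the theory of bounded queries. One is to search for the number of halting programs, and the other is to count mind changes; see Beigel, Gasarch, Gill and Owings [6]. Rounds of parallel queries were analyzed by Beigel [5], and the order of queries by Hemaspaandra, Hempel and Wechsung [10]. Gottlob [9], and later Gharibian and Rudolph [8], bound the power of queries arranged in an acyclic graph by means of weighting functions. The recursion in Theorem 5.1(c) is closely related to those weights, and we regard that part as an exact form of a known method. In those query graphs, a negative answer does not destroy the part of the system that asked. The bounds for mortal nodes are the main contribution of this article.

Search with destructive tests is the subject of the egg-dropping puzzle; see [11] for variations. Theorem 5.1(b) is a parallel analogue of its familiar binomial solution. We do not know of earlier work in which the eggs also form the communication network. Testing ever larger lower bounds, with non-halting attempts eliminated, follows Chaitin's model of evolution [7]. The random ranking in Theorem 5.1(a) is in the spirit of the random-order proof of Turán's theorem [4]. The exploration in Theorem 6.1 is the usual way of counting connected subgraphs.

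Two questions remain open here. For directed or time-varying graphs, our bounds can differ by order $c\lg c$, and we do not have a formula accurate to a constant factor. For static undirected graphs, (1) gives $Z(G,r)\le4^c|\mathcal S|$, where $\mathcal S$ is the family used in the proof of Theorem 6.1. Is it also true that $Z(G,r)\ge2^{-O(c)}|\mathcal S|$?

## 8. Conclusion

We have measured the information that a synchronous population of mortal programs can produce beyond its own description. Up to an additive constant, it is the logarithm of the value of a finite search problem on the network.

On a time-varying graph, the number of journeys determines this capacity up to $O(c\lg(c+1))$ bits. On a static undirected graph, the neighborhood of the best walk determines the capacity of the best node up to constants. Among connected regular graphs of a given size and degree, the diameter affects the optimal average only by constants. When the number of rounds is much larger than the population, all connected static undirected graphs have the same optimal average to first order, and it is reached by risking half of the nodes to inform the other half.

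## 9. Appendix

### 9.1. Scaling

**Lemma 9.1.** *The function $\Phi$ is nondecreasing and subadditive in each argument. The function $b^*$ is nondecreasing and subadditive. In particular, (2) holds.*

*Proof.* The number $\binom{b+k}{k}$ counts the multisets of at most $k$ elements from a set of size $b$. Such a multiset on $b+b'$ elements is determined by its restrictions to the first $b$ and the last $b'$ elements. So $\Phi(b+b',k)\le\Phi(b,k)+\Phi(b',k)$. The same holds in the second argument, since $\Phi$ is symmetric.

A walk of $k+k'$ steps splits into walks of $k$ and $k'$ steps whose neighborhoods share a node. Hence $b^*(k+k')+1\le(b^*(k)+1)+(b^*(k')+1)-1$. Monotonicity is immediate for both functions. ∎

### 9.2. Walks in regular graphs

**Lemma 9.2.** *In a connected $d$-regular graph with $N\ge2$, every node $r$ and every $k\ge1$ satisfy $b(r,k)\ge\min\{N,kd\}/12$.*

*Proof.* Let $Y$ be a connected set containing $r$, and let $B$ be its neighborhood. Suppose that $|B|<N/2$. We claim that some node within distance $3$ of $Y$ has more than $d/2$ neighbors outside $B$.

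If some node is at distance exactly $3$ from $Y$, then all its neighbors are outside $B$. Otherwise, every node is within distance $2$ of $Y$, and the average number of neighbors outside $B$ is $d(N-|B|)/N>d/2$. This proves the claim.

Adding a shortest path to such a node enlarges $Y$ by at most three nodes, and enlarges $B$ by more than $d/2$ nodes. Start from $Y=\{r\}$ and do this $j=\lfloor k/6\rfloor$ times, stopping early if $|B|\ge N/2$. The resulting set $Y$ has at most $3j+1$ nodes, so a closed walk from $r$ covers it in at most $6j\le k$ steps. Thus
$$b(r,k)\ge\min\{N/2-1,\ d+jd/2\}.$$
We also have $b(r,k)\ge1$. The lemma follows, since $\max\{1,N/2-1\}\ge N/4$ and $d+jd/2\ge kd/12$. ∎
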